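\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{innerrestated}{Theorem}
\newenvironment{restated}[1]
 {\renewcommand\theinnerrestated{\ref*{#1}}\begin{innerrestated}[restated]}
 {\end{innerrestated}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
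\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prec}{Prec}

\title{Ackermann Precision: Sharp Robustness Bounds for the\\
Chow Parameters of Polynomial Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A degree-$d$ polynomial threshold function (PTF) on the Boolean cube is determined by its Fourier coefficients of degree at most $d$, known as its Chow parameters. This paper studies how precisely these parameters must be known to determine the function up to error $\eps$. Diakonikolas and Kane proved that a dimension-free precision suffices. Their bound is of Ackermann type, and they conjectured that the truth is quasi-polynomial in $1/\eps$. We disprove this conjecture for every $d\ge2$, and we find the correct growth rate for every $d\ge3$. It is $A_d(\Theta(\log(1/\eps)))$, where $A_d$ is the $d$th level of the Ackermann hierarchy. For cubic PTFs, this is a tower of twos of height $\Theta(\log(1/\eps))$. The lower bound is given by pairs of PTFs on $n$ variables whose Chow parameters are $2^{-\Omega(n)}$ apart. As a consequence, learning cubic PTFs from three attributes per example can require $2^{\Omega(n)}$ examples at error $2^{-O(\log^*n)}$. The same Ackermann rate governs the norm that a polynomial needs in order to fit a PTF with small hinge loss.
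\end{abstract}

\section{Introduction}

Many learning methods see the labels only through their correlations with low-degree monomials. Polynomial regression and logistic regression on polynomial features are examples. So is any learner that may inspect only a few attributes of each example \citep{BD98}. Under the uniform distribution on $\{\pm1\}^n$, these correlations are called the \emph{Chow parameters} of the target. Up to scaling, they are also the Banzhaf values and Banzhaf interaction indices of its variables.

For threshold functions, the exact Chow parameters lose no information: a degree-$d$ PTF is the only bounded function with its degree-$d$ Chow parameters \citep{Chow61,Bruck90}. A learner only has estimates, so it needs a robust form of this fact. For halfspaces, \citet{DDFS14} showed that quasi-polynomial precision suffices, and asked what happens in higher degree. \citet{DK19} proved that in every degree some precision independent of $n$ suffices. Their bound grows like an Ackermann function of level $d+O(1)$ evaluated at $1/\eps$. They conjectured that the right dependence on $1/\eps$ is quasi-polynomial for each fixed $d$.

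We show that Ackermann growth is the right answer. The results are as follows.

\underline{\textbf{An Ackermann lower bound.}}
For every $d\ge2$, we construct two degree-$d$ PTFs that disagree on an $\eps$ fraction of the cube and whose Chow parameters are within $2^{-A_d(\Omega(\log(1/\eps)))}$ of each other. This is $2^{-\Omega(\eps^{-1/3})}$ for $d=2$, and the inverse of a tower for $d=3$. To our knowledge, the best previous bound was $\eps^{\Omega(\log\log(1/\eps))}$, inherited from halfspaces \citep{DDFS14}.

\underline{\textbf{A matching upper bound.}}
For $d\ge3$, we show that accuracy $1/A_d(O(\log(1/\eps)))$ suffices. The two bounds have the same level in the hierarchy, and their arguments agree up to a constant factor. For $d=2$ we obtain a doubly exponential bound.

\underline{\textbf{Consequences for learning.}}
For $d\ge3$, the same rate describes the dependence on $\eps$ of learning PTFs from $d$ attributes per example. It also describes the smallest norm at which every PTF can be fitted with hinge loss $\eps$.

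\section{Background: From Chow's Theorem to Robust Identification}

This section sets up the problem and the scale on which we measure the answer.

\textbf{Problem Set-up.}
Probabilities and expectations are over a uniform $x\in\{\pm1\}^n$. For $S\subseteq[n]$, write $x_S=\prod_{i\in S}x_i$ and $\widehat F(S)=\E[F(x)x_S]$, and let $\norm F_2^2=\E[F^2]$. We identify a polynomial with its multilinear form. We set $\sign(0)=0$. A \emph{degree-$d$ PTF} is a function $\sign(p)$, where $p$ has degree at most $d$ and has no zero on the cube. For $f,g:\{\pm1\}^n\to[-1,1]$, define
\[
\dist(f,g):=\tfrac12\E|f-g|,\qquad
\Delta_d(f,g):=\Big(\sum_{|S|\le d}\big(\widehat f(S)-\widehat g(S)\big)^2\Big)^{1/2}.
\]
For Boolean functions, $\dist(f,g)=\Pr[f\ne g]$. Logarithms are to base two. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $d$, but never on $n$.

\begin{definition}[Required precision]
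$\Prec_d(\eps)$ is the infimum of all $K\ge1$ with the following property. For every $n$, every degree-$d$ PTF $f$ and every $g:\{\pm1\}^n\to[-1,1]$, if $\Delta_d(f,g)\le1/K$ then $\dist(f,g)\le\eps$.
\end{definition}

\textbf{Chow's Argument.}
Let $f$ be Boolean, let $g$ take values in $[-1,1]$, and let $q$ have degree at most $d$. Multiply the inequality $1\le fq+(1-fq)_+$ by $\frac12|f-g|=\frac12f(f-g)\in[0,1]$. Taking expectations and using Cauchy--Schwarz gives
\begin{equation}\label{eq:chow}
\dist(f,g)\le\E(1-fq)_++\tfrac12\norm q_2\,\Delta_d(f,g).
\end{equation}
If $f$ is a PTF, some $q$ has zero hinge loss $\E(1-fq)_+$, and we recover the uniqueness theorem. To bound $\Prec_d$, it is enough to find $q$ with small hinge loss and controlled norm.

\textbf{Ackermann Hierarchy.}
Write $F^{(k)}$ for the $k$-fold iterate of $F$. For integers $k\ge1$, define
\[
A_1(k):=2k,\qquad A_{d+1}(k):=A_d^{(k)}(1).
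\]
Thus $A_2(k)=2^k$, and $A_3(k)$ is a tower of $k$ twos. Each $A_d$ is increasing, and $A_{d+1}(k)\ge A_d(k)\ge2k$. Non-integer arguments are rounded up.

\section{Chow Parameters Can Be Extremely Fragile}

In our lower bound both functions are PTFs. It therefore applies even to a learner who knows that the target is a PTF.

\begin{theorem}\label{thm:lower}
For all integers $d\ge2$ and $k\ge1$, there are an integer $b\ge6A_d(k)$ and degree-$d$ PTFs $f,g$ on $n=4db$ variables such that
\[
\dist(f,g)\ge2^{-3k-d-11}\qquad\text{and}\qquad\Delta_d(f,g)\le2^{-b}.
\]
\end{theorem}

For $d=3$ and infinitely many $n$, this gives two cubic PTFs that disagree with probability at least $2^{-3\log^*n-14}$, while their Chow parameters are within $2^{-n/12}$.

\textbf{Intuition.}
Suppose that the low-degree part of $f-g$ is $2^{-a}\mu$, where $\mu$ is a product of $d$ simple linear forms. Add to the two defining polynomials very large terms that vanish unless one of $\kappa$ new ``gates'' is open. The old disagreement survives on a $2^{-\kappa}$ fraction of the cube. On the rest, we can arrange a new disagreement that cancels $2^{-a}\mu$ exactly and leaves a much smaller term $2^{-b}\mu'$. We call such a gadget a \emph{reducer} from $a$ to $b$ of cost $\kappa$.

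\textbf{Proof overview.}
There are three steps. First, there is a quadratic reducer of cost $3$ from $a$ to $2a-3$. It stores a sign in a linear form whose individual variables reveal almost nothing about that sign. Second, reducers can be chained, and their costs add. Third, a degree-$d$ reducer of \emph{any} cost $\kappa$ can be placed behind a single gate. The result has degree $d+1$ and cost $1$, and its parameters $a$ and $b$ are shifted by only $\kappa-1$. So one step in degree $d+1$, starting at $a$, does the work of $\Omega(a)$ steps in degree $d$. This is the Ackermann recursion. The full proof is in Appendix~\ref{app:lower}.

\section{Ackermann Precision Is Sufficient}

\subsection{Small Hinge Loss at a Dimension-Free Norm}

By \eqref{eq:chow}, the upper bound reduces to the following statement.

\begin{theorem}\label{thm:hinge}
Let $d\ge2$ and $0<\tau\le1/2$. For every degree-$d$ PTF $f$ there is a polynomial $q$ of degree at most $d$ with $\E(1-fq)_+\le\tau$ and
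\[
\norm q_2\le
\begin{cases}
2^{2^{O(\tau^{-1}\log(1/\tau))}}&\text{if }d=2,\\
A_d\big(O(\log(1/\tau))\big)&\text{if }d\ge3.
\end{cases}
\]
\end{theorem}

\textbf{Proof overview.}
Write $f=\sign(p)$, and scale $p$ so that $|p|\le1$ on about a $\tau$ fraction of the cube. Such concentration forces structure. We show that $p=y+\sum_iQ_iM_i$, where $y$ has bounded norm, the $Q_i$ are bounded and integer-valued, and the $M_i$ have degree below $d$. We fix $y$ and the $Q_i$, and regard the $M_i$ as the unknowns of a feasible system of linear inequalities. We then repeat the argument, each time trading one unknown for many of lower degree. The height of the final bound is controlled by the number of unknowns of degree $d-1$. A dimension count shows that $O(\log(1/\tau))$ of them suffice. The full proof is in Appendices~\ref{app:structure} and~\ref{app:upper}.

\subsection{The Required Precision}

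Combining the two theorems gives our main result.

\begin{theorem}\label{thm:main}
For every fixed $d\ge3$ and all sufficiently small $\eps$,
\[
\Prec_d(\eps)=A_d\big(\Theta(\log(1/\eps))\big).
\]
For $d=2$, we have $2^{\Omega(\eps^{-1/3})}\le\Prec_2(\eps)\le2^{2^{O(\eps^{-1}\log(1/\eps))}}$.
\end{theorem}

\begin{remark}
\textbf{The obstruction is not the size of the weights needed for approximation.}
Every degree-$d$ PTF is $\eps$-close to one whose integer weights have sum of squares at most $n^d2^{(d/\eps)^{O(d)}}$ \citep{DSTW14}. Such an approximator may ignore rare inputs altogether. Chow parameters and hinge loss are sensitive to rare inputs, and our construction uses a long sequence of ever rarer ones.
\end{remark}

\section{Applications}

\textbf{Learning with Restricted Focus of Attention.}
In the $d$-RFA model \citep{BD98}, the learner chooses a set $I$ of at most $d$ coordinates before each example, possibly adaptively. It then observes $(x_i)_{i\in I}$ and $f(x)$ for a fresh uniform $x$. It must output a hypothesis of error at most $\eps$ with probability at least $2/3$.

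\begin{theorem}\label{thm:rfa}
Degree-$d$ PTFs can be learned in the $d$-RFA model from $O(n^{2d}\Prec_d(\eps)^2)$ examples. Conversely, for $d,k,n$ as in Theorem~\ref{thm:lower} and any $\eps<2^{-3k-d-12}$, every learner needs at least $2^{n/(4d)-1}$ examples.
\end{theorem}

For $d\ge3$, it follows that $n^{2d}A_d(O(\log(1/\eps)))$ examples suffice. On the other hand, any valid bound of the form $2^{n/(8d)}F(\eps)$ has $F(\eps)\ge A_d(\Omega(\log(1/\eps)))$. Thus the Ackermann dependence remains even if we allow a mildly exponential dependence on $n$.

\textbf{Hinge Loss Minimization.}
Apply \eqref{eq:chow} to the pair from Theorem~\ref{thm:lower}. Every $q$ of degree at most $d$ with $\E(1-fq)_+\le2^{-3k-d-12}$ must have $\norm q_2\ge2^{b-3k-d-11}$. Hence Theorem~\ref{thm:hinge} is sharp for $d\ge3$. A norm-constrained support vector machine with cubic features needs a radius of tower height $\Theta(\log(1/\tau))$ to reach loss $\tau$ on all realizable targets.

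\section{Limitation and Future Work}

We have determined the precision required by the robust Chow theorem in every degree $d\ge3$, up to a constant factor inside $A_d$. For $d=2$ we refute the quasi-polynomial conjecture and prove an elementary upper bound, but the two bounds remain one exponential apart. Our hard functions also use coefficients at very many scales. It would be useful to know which natural restrictions on a PTF, or which perturbations of the input distribution, restore a moderate precision.

\appendix

\section{Extended Related Work}

\paragraph{Robust Chow Theorems.}
For halfspaces, dimension-dependent bounds were given by \citet{BDJKS98}, under a bound on the weights, and by \citet{Goldberg06}. \citet{OS11} proved the first dimension-free bound. \citet{DDFS14} showed that $\Prec_1(\eps)$ lies between $(1/\eps)^{\Omega(\log\log(1/\eps))}$ and $(1/\eps)^{O(\log^2(1/\eps))}$. Their lower bound rests on the large-weight halfspaces of \citet{Hastad94}, and ours does not use them. \citet{CKSV25} avoid Chow matching and learn halfspaces robustly in polynomial time from full examples. The work closest to ours is \citet{DK19}, which first proved that $\Prec_d(\eps)$ is finite for $d\ge2$ and applied this to reconstruction, to $d$-RFA learning, and to learning with corrupted data. We do not use their theorem in our proofs.

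\paragraph{Techniques.}
Stacking polynomials at widely separated scales is the usual way to write a decision list as a threshold function; see \citet{Beigel94}. Induction that trades one polynomial for many of lower degree appears in \citet{GT09}, \citet{Kane17} and \citet{DK19}. Our upper bound applies it to the unknowns of a linear system, and reduces the number of top-degree unknowns to a logarithm. We also use the standard selection of a spread link from the theory of sunflowers \citep{ALWZ21}, the dissociated-set argument of inverse Littlewood--Offord theory \citep{TV09}, and an integer form of the error bound of \citet{Hoffman52}. We prove the versions of these three that we need.

\section{Proofs}

The material is arranged as follows.
\begin{itemize}
\item Appendix~\ref{app:lower}: reducers and the proof of Theorem~\ref{thm:lower}.
\item Appendix~\ref{app:structure}: the structure of concentrated polynomials.
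\item Appendix~\ref{app:upper}: the proof of Theorem~\ref{thm:hinge}.
\item Appendix~\ref{app:cons}: the proofs of Theorems~\ref{thm:main} and~\ref{thm:rfa}.
\end{itemize}

\subsection{The Lower Bound}\label{app:lower}

\subsubsection{Reducers}

We call the $\pm1$ variables \emph{bits}. A \emph{trit} is the average of two distinct bits. It takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and when it is nonzero both of its bits equal it. A \emph{$d$-product} is a product of $d$ trits on disjoint pairs of bits. It is a homogeneous polynomial of degree $d$ with values in $\{0,\pm1\}$.

Write $F\equiv_dG$ if $\widehat F(S)=\widehat G(S)$ for all $|S|\le d$. Suppose that $F\equiv_dG$, where $G$ is homogeneous of degree $d$. Let $\phi$ be a function and $u$ a trit, on bits that appear in neither $F$ nor $G$. Then
\begin{equation}\label{eq:product}
\phi F\equiv_d(\E\phi)\,G
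\qquad\text{and}\qquad
uF\equiv_{d+1}uG.
\end{equation}
Indeed, Fourier coefficients multiply across disjoint sets of bits, $F$ has no coefficient of degree below $d$, and $u$ is homogeneous of degree one.

Throughout Appendix~\ref{app:lower}, $M$ denotes a sufficiently large positive number, chosen afresh in each construction.

\begin{definition}[Reducer]
Let $d\ge2$, and let $\kappa,a,b$ be positive integers. A \emph{degree-$d$ reducer of cost $\kappa$ from $a$ to $b$} consists of:
\begin{itemize}
\item an input $d$-product $\mu$, and a set of \emph{private} bits disjoint from the bits of $\mu$;
\item an output $d$-product $\mu'$ on private bits;
\item $\kappa$ trits on disjoint pairs of private bits, called \emph{gates};
\item polynomials $p,p'$ of degree at most $d$ in the input bits and the private bits.
\end{itemize}
Let $\mathcal O$ be the event that all gates are zero, so that $\Pr[\mathcal O]=2^{-\kappa}$. We require that each of $p$ and $p'$ has zero set exactly $\mathcal O$, and that
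\begin{equation}\label{eq:reducer}
r:=\tfrac12(\sign p-\sign p')\ \equiv_d\ 2^{-\kappa}\big(2^{-b}\mu'-2^{-a}\mu\big).
\end{equation}
The \emph{gain} of the reducer is $b-a$.
\end{definition}

\begin{lemma}\label{lem:ops}
Suppose that there is a degree-$d$ reducer of cost $\kappa$ from $a$ to $b$ with $m$ private bits.
\begin{enumerate}
\item[(i)] \emph{(Thinning.)} There is a degree-$d$ reducer of cost $\kappa$ from $a+1$ to $b+1$ with $m+1$ private bits.
\item[(ii)] \emph{(Chaining.)} Given also a degree-$d$ reducer of cost $\kappa_2$ from $b$ to $c$ with $m_2$ private bits, there is one of cost $\kappa+\kappa_2$ from $a$ to $c$ with $m+m_2+\kappa$ private bits.
\item[(iii)] \emph{(Lifting.)} If $a\ge2$, there is a degree-$(d+1)$ reducer of cost $1$ from $a+\kappa-1$ to $b+\kappa-1$ with $m+a$ private bits.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $u_1,\dots,u_\kappa$ be the gates. The linear form $U=\sum_i3^iu_i$ has zero set $\mathcal O$. Take a new bit $z$ and add the quadratic $MU(1-z)$ to both polynomials. Their zero sets do not change, and $r$ becomes $\one[z=1]\,r$. Now apply \eqref{eq:product}.

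(ii) Thin the second reducer $\kappa$ times. Take $\mu'$ as its input, and give it new private bits. Denote its data by $p_2,p_2',r_2,\mathcal O_2$ and its output by $\mu''$, so that
\[
r_2\equiv_d2^{-\kappa-\kappa_2}\big(2^{-c}\mu''-2^{-b}\mu'\big).
\]
The polynomials $p+Mp_2$ and $p'+Mp_2'$ have zero set $\mathcal O\cap\mathcal O_2$. Half the difference of their signs is $\one_{\mathcal O_2}r+r_2$. By \eqref{eq:product} the terms in $\mu'$ cancel, and we obtain $2^{-\kappa-\kappa_2}(2^{-c}\mu''-2^{-a}\mu)$ as the part of degree at most $d$.

(iii) Take new trits $u,w$ and new bits $z_1,\dots,z_{a-2}$. Let $\theta$ be the indicator that all $z_i$ equal $1$. The affine form $E=u+w+2\sum_i(1-z_i)$ is integer-valued, and it vanishes exactly when $w=-u$ and $\theta=1$. Put
\[
q=Mp+2E+\mu+\tfrac12,\qquad q'=Mp'+2E-\mu+\tfrac12.
\]
Neither polynomial has a zero. Outside $\mathcal O$ their signs are those of $p$ and $p'$. On $\mathcal O$ their signs agree if $E\ne0$, and half the difference of their signs is $\mu$ if $E=0$.

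The new reducer has input $w\mu$, output $u\mu'$, the single gate $u$, and polynomials $uq$ and $uq'$. Its additional private bits are the $z_i$ and the two bits of $u$. Since $u\,\one[w=-u]=\frac12(uw^2-u^2w)$, half the difference of the new signs is
\[
ur+\tfrac12(u\mu)\,w^2\theta\one_{\mathcal O}-\tfrac12(w\mu)\,u^2\theta\one_{\mathcal O}.
\]
We have $\frac12\E[w^2\theta\one_{\mathcal O}]=\frac12\E[u^2\theta\one_{\mathcal O}]=2^{-\kappa-a}$. By \eqref{eq:product} and \eqref{eq:reducer}, the part of degree at most $d+1$ is
\[
\big(2^{-\kappa-b}u\mu'-2^{-\kappa-a}u\mu\big)+2^{-\kappa-a}u\mu-2^{-\kappa-a}w\mu
=2^{-\kappa-b}u\mu'-2^{-\kappa-a}w\mu.
\]
This is \eqref{eq:reducer} with the stated parameters.
\end{proof}

\subsubsection{A Quadratic Reducer}

Fix an integer $s\ge1$ and put $R=2^s$. For $i=1,2,3$, let $X_i=\sum_{j=0}^{s-1}2^jx_{ij}$. Each $X_i$ is uniform on the $R$ odd integers in $(-R,R)$. Take a further trit $v$ and define the odd-valued linear form
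\[
T:=X_1+X_2+X_3+Rv.
\]
We call the $3s+2$ bits of $T$ \emph{hidden}.

\begin{lemma}\label{lem:hidden}
For $\sigma\in\{\pm1\}$, the event $\{v\ne0,\ T=\sigma\}$ has probability $1/(4R)$. Conditioned on it, each bit of $v$ has mean $\sigma/R$, and every other hidden bit has mean zero. The conditional mean of a product of two hidden bits does not depend on $\sigma$.
\end{lemma}

\begin{proof}
Negating all hidden bits exchanges the two events. This proves the last claim and lets us assume $\sigma=1$.

Given $v\ne0$, the variable $Y=X_3+Rv$ is uniform on the $2R$ odd integers in $(-2R,2R)$, and $\sign Y=v$. For each value of $(X_1,X_2)$, exactly one of these integers gives $T=1$. So the event has probability $\frac12\cdot\frac1{2R}$, and the bits of $X_1$ and $X_2$ remain uniform under the conditioning.

By counting the pairs with $X_1+X_2=1-y$, we see that the conditional law of $Y$ is
\[
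\pi(y)=R^{-2}\big(R-|1-y|/2\big).
\]
Thus $\pi(y)-\pi(-y)=R^{-2}$ for each of the $R$ positive values of $y$. Negating $y$ negates the bits of $X_3$ and $v$. Hence the conditional mean of any such bit is $R^{-2}$ times its sum over the positive values of $y$. That sum is $R$ for a bit of $v$ and zero for a bit of $X_3$.
\end{proof}

\begin{lemma}\label{lem:base}
For every $s\ge1$, there is a degree-$2$ reducer of cost $3$ from $s+3$ to $2s+3$ with $3s+8$ private bits.
\end{lemma}

\begin{proof}
Let the input be $w_1w_2$. The private bits are the hidden bits and the bits of three gates $u_1,u_2,u_3$. Let $v',v''$ be the two bits of $v$, and consider the five quadratics
\[
u_1^2-u_2^2,\qquad u_2^2-u_3^2,\qquad u_1(v'-v''),\qquad
u_1T-u_2w_1,\qquad u_1u_3+u_2w_2.
\]
Let $W$ be a generic linear combination of them, so that $W$ vanishes at a point of the cube only if all five do. Set
\[
p=MW+u_3T,\qquad p'=MW-u_3T.
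\]
Both vanish on $\mathcal O$. Since $T$ is odd, the zeros of $W$ outside $\mathcal O$ form the event
\[
\mathcal G=\big\{u_1,u_2,u_3,w_1,v\ne0,\quad T=u_1u_2w_1,\quad w_2=-u_1u_2u_3\big\}.
\]
On $\mathcal G$ we have $u_3T=u_1u_2u_3w_1\ne0$. Hence $p$ and $p'$ have zero set $\mathcal O$, and $r=u_1u_2u_3w_1\one_{\mathcal G}$.

By Lemma~\ref{lem:hidden}, $\Pr[\mathcal G]=\frac1{16}\cdot\frac14\cdot\frac1{4R}=2^{-s-8}$. Given $\mathcal G$, the vector $(u_1,u_2,u_3,w_1)$ is uniform on $\{\pm1\}^4$. We compute $\E[r\,x_S\mid\mathcal G]$ for $|S|\le2$ according to the number of hidden bits in $S$.
\begin{itemize}
\item \emph{No hidden bits.} On $\mathcal G$, the monomial $x_S$ is a product of at most two of $u_1,u_2,u_3,w_1$ and $w_2=-u_1u_2u_3$. The mean is $-1$ if $S$ consists of one bit of $w_1$ and one bit of $w_2$. Otherwise it is zero.
\item \emph{One hidden bit.} Average over the hidden bits first. The result is zero unless that bit belongs to $v$. In that case the bit is replaced by $T/R$, and $rT=u_3$. So the mean is $1/R$ if $S$ consists of one bit of $v$ and one bit of $u_3$. Otherwise it is zero.
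\item \emph{Two hidden bits.} Their product averages to a constant that does not depend on $(u_1,u_2,u_3,w_1)$. The mean is zero.
\end{itemize}
A $2$-product is the average of four monomials. Therefore
\[
r\equiv_24\cdot2^{-s-8}\big(2^{-s}u_3v-w_1w_2\big)
=2^{-3}\big(2^{-2s-3}u_3v-2^{-s-3}w_1w_2\big),
\]
which is \eqref{eq:reducer} with output $u_3v$.
\end{proof}

\subsubsection{The Ackermann Recursion}

\begin{lemma}\label{lem:recursion}
The following hold for every $d\ge2$.
\begin{enumerate}
\item[(a)] For every integer $\ell\ge1$, there is a degree-$d$ reducer of cost at most $3$ from $6\ell+5$ to $6\ell'+5$, for some integer $\ell'\ge A_{d-1}(\ell)$. Its number of private bits is at most $4d-3$ times its gain.
\item[(b)] For every integer $k\ge1$, there is a degree-$d$ reducer of cost at most $3k$ from $11$ to $6\ell_k+5$, for some integer $\ell_k\ge A_d(k)$. Its number of private bits is at most $4d-2$ times its gain.
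\end{enumerate}
\end{lemma}

\begin{proof}
For $d=2$, part (a) follows from Lemma~\ref{lem:base} with $s=6\ell$ and two thinnings. The gain is $6\ell$, and there are $18\ell+10\le30\ell$ private bits.

\emph{Part (a) implies part (b) in the same degree.} Start at $\ell_0=1$ and chain $k$ reducers from (a), obtaining $\ell_i\ge A_{d-1}(\ell_{i-1})$. Then $\ell_k\ge A_d(k)$. Attaching the $i$th reducer uses at most $3(i-1)$ extra bits. This is less than its gain, which is at least $6\ell_{i-1}\ge6\cdot2^{i-1}$. Gains add under chaining, so the bound on the private bits follows.

\emph{Part (b) in degree $d$ implies part (a) in degree $d+1$.} First let $\ell\ge2$. Take the reducer from (b) with $k=\ell$. It has cost $\kappa\le3\ell$ and goes from $11$ to $6h+5$, where $h\ge A_d(\ell)$. Lifting it gives a reducer of cost $1$ that starts at $\kappa+10\le6\ell+5$. Thin it until it starts at $6\ell+5$. Its gain is still $G=6(h-1)\ge6\ell$, so $\ell'=\ell+h-1\ge A_d(\ell)$. We have added at most $11+6\ell\le2G$ private bits, which is within the allowance.

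For $\ell=1$, we need a reducer from $11$ to $17$, since $A_d(1)=2$. Lemma~\ref{lem:base} with $s=6$ gives one of cost $3$ from $9$ to $15$. Its lift has degree $3$ and cost $1$, goes from $11$ to $17$, and has $35$ private bits. Each further lift raises the degree by one, keeps the other parameters, and adds $11$ bits. In degree $d+1$ this gives $35+11(d-2)\le6(4d+1)$ private bits.
\end{proof}

\begin{restated}{thm:lower}
For all integers $d\ge2$ and $k\ge1$, there are $b\ge6A_d(k)$ and degree-$d$ PTFs $f,g$ on $4db$ variables with $\dist(f,g)\ge2^{-3k-d-11}$ and $\Delta_d(f,g)\le2^{-b}$.
\end{restated}

\begin{proof}
Take the reducer from Lemma~\ref{lem:recursion}(b). It has cost $\kappa\le3k$ and goes from $11$ to $b=6\ell_k+5$. Take new bits $z_1,\dots,z_{11}$, let $E=\sum_i(1-z_i)$, and define
\[
f=\sign\big(Mp+E+\mu+\tfrac12\big),\qquad
g=\sign\big(Mp'+E-\mu+\tfrac12\big).
\]
These are degree-$d$ PTFs. As in the proof of Lemma~\ref{lem:ops}(iii),
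\[
\tfrac12(f-g)=r+\one[E=0]\,\one_{\mathcal O}\,\mu\ \equiv_d\ 2^{-\kappa-b}\mu'.
\]
Hence $\Delta_d(f,g)=2^{1-\kappa-b}\norm{\mu'}_2\le2^{-b}$. The two functions differ on the event $\mathcal O\cap\{E=0\}\cap\{\mu\ne0\}$, which has probability $2^{-\kappa-11-d}$. The number of bits is at most $(4d-2)(b-11)+2d+11\le4db$, and we pad with unused bits.
\end{proof}

\subsection{The Structure of Concentrated Polynomials}\label{app:structure}

From here on, $C$ denotes a sufficiently large constant that depends only on $d$. We use three published facts.
\begin{itemize}
\item \emph{Polynomial Littlewood--Offord inequality} \citep{MNV16}. For each $t\ge1$ there are $C_t,c_t>0$ with the following property. If a multilinear polynomial $F$ of degree $t$ has $r$ pairwise disjoint monomials of degree $t$ with coefficients of absolute value at least $1$, then $\Pr[|F|\le1]\le C_tr^{-c_t}$.
\item \emph{Bonami's inequality} \citep[see][]{OD14}. If $\deg F\le t$, then $\E F^4\le9^t(\E F^2)^2$. By the Paley--Zygmund inequality, $\Pr[F^2\ge\frac12\E F^2]\ge9^{-t}/4$.
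\item An $r$-dimensional subspace contains at most $2^r$ vectors with entries $\pm1$ \citep{Odlyzko88}.
\end{itemize}

\begin{lemma}\label{lem:head}
Let $1\le t\le d$ and $0<\beta\le1/2$. Suppose that $\deg F\le t$ and $\Pr[|F|\le1]\ge\beta$. Then there is a set $H\subseteq[n]$ with $|H|\le\beta^{-C}$ such that
\[
y:=\sum_{|S|=t,\ S\cap H=\emptyset}\widehat F(S)x_S
\qquad\text{satisfies}\qquad\norm y_2\le\beta^{-C}.
\]
\end{lemma}

\begin{proof}
Give each $t$-element set $S$ the weight $\widehat F(S)^2$. Let $m=\lceil\beta^{-C_0}\rceil$ for a large constant $C_0$, and put $B=9tm^{t+1}$ and $W=8(tmB)^t$. Suppose, for a contradiction, that for every $H$ with $|H|\le tm$ the sets avoiding $H$ have total weight above $W$.

\emph{Step 1: disjoint cores.} We choose sets $K_1,\dots,K_m$ in order. Let $\omega_i(K)$ be the total weight of the $t$-sets that contain $K$ and avoid $K_1\cup\dots\cup K_{i-1}$. Let $K_i$ maximize $B^{|K|}\omega_i(K)$, and put $W_i=\omega_i(K_i)$. Since $\omega_i(\emptyset)>W$, the maximum is positive. So $|K_i|\le t$, the set $K_i$ avoids the earlier cores, and
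\begin{equation}\label{eq:spread}
W_i\ge W/B^t,\qquad\omega_i(K_i\cup\{v\})\le W_i/B\quad\text{for all }v\notin K_i.
\end{equation}
From the sets counted in $W_i$, discard those that meet a later core. By \eqref{eq:spread}, the remaining family $\mathcal F_i$ has weight at least $(1-tm/B)W_i\ge W_i/2$.

\emph{Step 2: disjoint heavy blocks.} Put $K_i$ in block $i$, and assign every variable outside the cores independently to a uniformly random block. Let $Z_i$ be the weight of the members of $\mathcal F_i$ that lie inside block $i$. Then $\E Z_i\ge W_i/(2m^t)$. Two members behave independently unless they share a variable outside $K_i$. So \eqref{eq:spread} gives $\operatorname{Var}Z_i\le(\E Z_i)\,tW_i/B$. By Chebyshev's inequality,
\[
\Pr\big[Z_i<\tfrac12\E Z_i\big]\le8tm^t/B<1/m.
\]
Hence there is a partition of $[n]$ into $m$ blocks, each containing weight at least $W/(4m^tB^t)=2t^t$.

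Split each block into $t$ parts, and call a $t$-set \emph{transversal} if it has one element in each part. A random split makes a given $t$-set in the block transversal with probability at least $t^{-t}$. So we can choose the splits so that the transversal sets of each block have weight at least $2$.

\emph{Step 3: anti-concentration.} Substitute $x_v=\xi_vz_{\mathrm{part}(v)}$, where $\xi$ and $z$ are independent uniform sign vectors. Then $x$ is uniform. For fixed $\xi$, the polynomial $F$ has degree at most $t$ in $z$. The coefficient of the product of the $t$ variables of block $i$ is $c_i(\xi)=\sum_S\widehat F(S)\xi_S$, summed over the transversal sets of that block.

The $c_i$ are independent and $\E c_i^2\ge2$, so $\Pr[|c_i|\ge1]\ge\rho:=9^{-t}/4$. By Chebyshev's inequality, at least $\rho m/2$ of them have $|c_i|\ge1$, except with probability $4/(\rho m)$. The Littlewood--Offord inequality now gives
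\[
\Pr[|F|\le1]\le4/(\rho m)+C_t(\rho m/2)^{-c_t}<\beta
\]
when $C_0$ is large. This is a contradiction. Since $tm$ and $W$ are $\beta^{-O(1)}$, the lemma follows.
\end{proof}

A \emph{$t$-decomposition} of $F$ is an identity $F=y+\sum_{i=1}^mQ_iM_i$, together with integers $0\le t_i\le t-1$, such that each $Q_i$ is integer-valued and
\[
\deg y\le t,\qquad\deg M_i\le t_i,\qquad\deg Q_i\le t-t_i.
\]
The right-hand side keeps degree at most $t$ if each $M_i$ is replaced by any polynomial of degree at most $t_i$.

\begin{corollary}\label{cor:decomp}
Let $1\le t\le d$, $\Lambda>0$ and $0<\beta\le1/2$. If $\deg F\le t$ and $\Pr[|F|\le\Lambda]\ge\beta$, then $F$ has a $t$-decomposition with
\[
\norm y_2\le\Lambda\beta^{-C},\qquad\norm{Q_i}_\infty\le\beta^{-C},\qquad1\le m\le\beta^{-C}.
\]
If $t=1$, we may take $m\le1+\log(1/\beta)$.
\end{corollary}

\begin{proof}
By scaling, assume $\Lambda=1$. Take $H$ and $y$ from Lemma~\ref{lem:head}. Group the monomials of $F-y$ by their intersection $S$ with $H$. This gives $F-y=\sum_{S\subseteq H,\,|S|\le t}x_SM_S$ with $\deg M_S\le\min(t-1,t-|S|)$, which proves the first claim.

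Now let $F=w_0+\sum_iw_ix_i$. Choose a maximal $J\subseteq H$ for which the $2^{|J|}$ sums $\sum_{j\in J}\pm w_j$ are pairwise more than $2$ apart. Conditioning on the variables outside $J$ shows that $\beta\le2^{-|J|}$.

For $i\in H\setminus J$, two signed sums over $J\cup\{i\}$ are within $2$ of each other, and they must differ in the sign of $w_i$. So there are $c_{ij}\in\{0,\pm1\}$ with $|w_i-\sum_{j\in J}c_{ij}w_j|\le1$. The same holds trivially for $i\in J$. With $Q_j=\sum_{i\in H}c_{ij}x_i$, we obtain $F=y'+w_0+\sum_{j\in J}Q_jw_j$, where $\norm{y'}_2\le\norm y_2+\sqrt{|H|}$.
\end{proof}

The next lemma is the reason for the logarithm in Theorem~\ref{thm:hinge}.

\begin{lemma}\label{lem:few}
Let $d\ge2$ and $0<\beta\le1/2$. If $\deg p\le d$ and $\Pr[|p|\le1]\ge\beta$, then $p$ has a $d$-decomposition with at most $\beta^{-C}$ terms, in which $\norm y_2$ and all $\norm{Q_i}_\infty$ are at most $2^{\beta^{-C}}$, and at most $\log(4/\beta)$ indices have $t_i=d-1$.
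\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:head} to $p$, and call the resulting polynomial $y_0$. Let $z_1,\dots,z_h$ be the variables in $H$, and put $z_0=1$. We can write
\begin{equation}\label{eq:expand}
p-y_0=\sum_{i=0}^hz_iF_i+\sum_{S\subseteq[h],\ 2\le|S|\le d}z_SF_S.
\end{equation}
Here $F_i$ and $F_S$ involve only variables outside $H$, with $\deg F_i\le d-1$ and $\deg F_S\le d-|S|$.

Let $\Lambda=1+\norm{y_0}_2\sqrt{2/\beta}$. By Chebyshev's inequality, $\Pr[|p-y_0|\le\Lambda]\ge\beta/2$. Call $z\in\{\pm1\}^h$ \emph{good} if $\Pr[|p-y_0|\le\Lambda\mid z]\ge\beta/4$. At least a $\beta/4$ fraction of all $z$ are good. Therefore the vectors $\pm(1,z)$ with $z$ good span a subspace of dimension $r\ge h+1-\log(4/\beta)$.

Choose $r$ linearly independent vectors $(1,z)$ with $z$ good. Use them as the first $r$ rows of an invertible $(h+1)\times(h+1)$ matrix $\Gamma$ whose other rows are standard basis vectors. Let $(G_1,\dots,G_{h+1})^\top=\Gamma(F_0,\dots,F_h)^\top$. By Cramer's rule,
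\begin{equation}\label{eq:basis}
\sum_{i=0}^hz_iF_i=\sum_{i=1}^{h+1}\phi_i(z)\,\frac{G_i}{\det\Gamma},
\end{equation}
where each $\phi_i$ is an affine form with integer coefficients, $\norm{\phi_i}_\infty\le(h+1)!$, and $|\det\Gamma|\ge1$.

For $i\le r$, the polynomial $G_i$ differs from the restriction of $p-y_0$ to a good $z$ by a polynomial of degree at most $d-2$. Apply Corollary~\ref{cor:decomp} to that restriction with $t=d-1$, and add the difference as one more term with $Q=1$. This gives a $(d-1)$-decomposition of $G_i$ whose length and norm bounds are $\beta^{-O(1)}$.

Substitute these decompositions into \eqref{eq:basis} and \eqref{eq:expand}, and collect $y_0$ and the other bounded parts into $y$. Since $h=\beta^{-O(1)}$, the stated bounds hold. The only terms that need $t_i=d-1$ are the $h+1-r$ terms of \eqref{eq:basis} with $i>r$.
\end{proof}

\subsection{The Upper Bound}\label{app:upper}

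\subsubsection{Eliminating One Unknown}

A \emph{system} with $D\ge1$ unknowns consists of degrees $t_1,\dots,t_D\in\{0,\dots,d\}$ and arbitrary functions $a:\{\pm1\}^n\to\Z^D$ and $b:\{\pm1\}^n\to\R$. A \emph{candidate} is a tuple $P=(P_1,\dots,P_D)$ of polynomials with $\deg P_j\le t_j$. Its norm is $\norm P=\max_j\norm{P_j}_2$, and its loss is $\E(b-\ip aP)_+$. The system is \emph{feasible} if some candidate has loss zero. For an integer $N\ge2$, the system has \emph{size} $N$ if
\[
D\le N,\qquad\max_j\norm{a_j}_\infty\le2^N,\qquad\norm b_2\le2^N.
\]

\begin{lemma}\label{lem:elim}
There is an integer $C\ge2$, depending only on $d$, such that every feasible system of size $N$ with $D$ unknowns satisfies one of the following.
\begin{enumerate}
\item[(i)] Some candidate has loss at most $2^{-N}$ and norm at most $2^{CDN}$.
\item[(ii)] There is a feasible system in which one unknown, of some degree $t\ge1$, has been replaced by unknowns of degree below $t$. It has size $N'=CDN$ if $t=1$, and $N'=2^{CDN}$ if $t\ge2$. Each of its candidates $P'$ with loss at most $2^{-N'}$ yields a candidate for the original system with loss at most $2^{-N}$ and norm at most $2^{N'}(1+\norm{P'})$.
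\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: truncate.} Let $\Lambda_0=2^{3N+2}$ and $b_1=\min(b,\Lambda_0)$. The system stays feasible with $b_1$ in place of $b$, and $\E(b-b_1)\le\norm b_2^2/\Lambda_0\le2^{-N-2}$.

\emph{Step 2: satisfy the constraints that involve only constants.} Call $x$ \emph{pure} if $a_j(x)=0$ for all $j$ with $t_j\ge1$. Consider the vectors $c\in\R^D$ that are supported on the unknowns of degree zero and satisfy $\ip{a(x)}c\ge b_1(x)$ for all pure $x$. They form a nonempty polyhedron. Let $c$ be its point of least Euclidean norm $|c|$.

Suppose that $c\ne0$. By the optimality conditions and Carath\'eodory's theorem for cones, $c=\sum_x\lambda_xa(x)$ with $\lambda_x\ge0$, where the sum is over tight constraints with linearly independent vectors $a(x)$. Hence
\[
|c|^2=\sum_x\lambda_xb_1(x)\le\Lambda_0\sqrt D\,|\lambda|.
\]
The matrix of these vectors has singular values at most $D2^N$. Their product is at least $1$, because the Gram determinant is a positive integer. So $|\lambda|\le(D2^N)^D|c|$. In all cases, $|c|\le2^{O(DN)}$.

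Put $b_2=b_1-\ip ac$. The system with $b_2$ is feasible, and $b_2\le0$ at all pure points. There is $\Lambda$ with $1\le\Lambda\le2^{O(DN)}$ such that $b_2\le\Lambda$ everywhere and $\norm{b_2}_2\le\Lambda$. We add $c$ back to the candidate at the end.

\emph{Step 3: shrink a solution until it concentrates.} Let $P^*$ have loss zero for $b_2$, and let $\beta=2^{-N-2}/\Lambda$. For $s\in[0,1]$, define
\[
V(s)=\big\{x:\ b_2(x)>0,\ \ s\ip{a(x)}{P^*(x)}\le\Lambda\big\}.
\]
If $\Pr[V(0)]<\beta$, then the zero candidate has loss at most $\beta\Lambda=2^{-N-2}$ for $b_2$. The candidate $c$ then satisfies (i).

Otherwise, let $s$ be the largest number in $[0,1]$ with $\Pr[V(s)]\ge\beta$. It exists because the cube is finite. The candidate $sP^*$ satisfies every constraint with $b_2(x)\le0$. At a violated constraint we therefore have $0\le\ip a{sP^*}<b_2\le\Lambda$. If $s=1$, no constraint is violated. If $s<1$, all violated points lie in $V(s')$ for some $s'\in(s,1]$, so they have probability below $\beta$.

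Let $b_3=\min(b_2,\ip a{sP^*})$. Then $sP^*$ has loss zero for $b_3$. Moreover, $|b_3|\le|b_2|$ and $\E(b_2-b_3)\le2^{-N-2}$.

No point of $V(s)$ is pure, and $a$ takes at most $(2^{N+1}+1)^D$ values. So $a$ takes some value $\alpha$ on a subset of $V(s)$ of probability at least $2^{-O(DN)}$. The polynomial $F=\ip\alpha{sP^*}$ then satisfies
\[
\Pr[|F|\le\Lambda]\ge2^{-O(DN)}.
\]

\emph{Step 4: change variables.} Among the indices with $\alpha_j\ne0$, choose $j$ with the largest degree $t=t_j$. Then $t\ge1$ and $\deg F\le t$. Corollary~\ref{cor:decomp} gives a $t$-decomposition $F=y+\sum_{i=1}^mQ_iM_i^*$ in which $\norm y_2$ and all $\norm{Q_i}_\infty$ are $2^{O(DN)}$. Its length $m$ is $O(DN)$ if $t=1$, and $2^{O(DN)}$ otherwise.

The new unknowns are the $P_l$ for $l\ne j$, together with $M_1,\dots,M_m$, whose degrees are those of the decomposition. Define
\begin{equation}\label{eq:sub}
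P_j=\frac1{\alpha_j}\Big(y+\sum_iQ_iM_i-\sum_{l\ne j}\alpha_lP_l\Big).
\end{equation}
By the choice of $j$, this always has degree at most $t$. Substitute \eqref{eq:sub} into $\ip aP\ge b_3$, multiply by $|\alpha_j|$, and move the term in $y$ to the right-hand side. The resulting system has integer coefficients of magnitude $2^{O(DN)}$, and its right-hand side has $2$-norm $2^{O(DN)}$. It is feasible, with $M_i=M_i^*$ and $P_l=sP_l^*$. It has size $N'$ when $C$ is large.

Since $|\alpha_j|\ge1$, a new candidate of loss at most $2^{-N'}$ gives, through \eqref{eq:sub}, a candidate of loss at most $2^{-N'}$ for $b_3$. After we add $c$, its loss for $b$ is at most $2^{-N'}+2\cdot2^{-N-2}\le2^{-N}$. The norm bound follows from \eqref{eq:sub} and the bound on $|c|$.
\end{proof}

\subsubsection{Counting the Eliminations}

\begin{restated}{thm:hinge}
Let $d\ge2$ and $0<\tau\le1/2$. Every degree-$d$ PTF $f$ admits a polynomial $q$ of degree at most $d$ with $\E(1-fq)_+\le\tau$. Its norm is at most $2^{2^{O(\tau^{-1}\log(1/\tau))}}$ if $d=2$, and at most $A_d(O(\log(1/\tau)))$ if $d\ge3$.
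\end{restated}

\begin{proof}
Write $f=\sign(p)$ and let $\beta=\tau/2$. Scale $p$ so that $\Pr[|p|<1]<\beta\le\Pr[|p|\le1]$. Take the decomposition $p=y+\sum_iQ_iM_i$ from Lemma~\ref{lem:few}. Consider the system with degrees $t_i$ and
\[
a_i=fQ_i,\qquad b=\min(1,|p|)-fy.
\]
It is feasible, because the tuple $(M_i)$ has loss zero. It has size $N_0=\tau^{-O(1)}$, where we take $N_0\ge\log(2/\tau)$. All of its unknowns have degree at most $d-1$, and at most $L:=\lfloor\log(8/\tau)\rfloor$ of them have degree $d-1$.

If $P$ has loss at most $2^{-N_0}$, then $q=y+\sum_iQ_iP_i$ has degree at most $d$, and
\[
\E(1-fq)_+\le\Pr[|p|<1]+2^{-N_0}\le\tau.
\]

Apply Lemma~\ref{lem:elim} repeatedly until case (i) occurs. Call an application of case (ii) a \emph{step of degree $t$}. We show below that the process stops. Let $N_*$ be the last size. The sizes at least double at every step, so undoing the steps gives a polynomial $q$ as above with
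\begin{equation}\label{eq:final}
\norm q_2\le2^{O(N_*^2)}.
\end{equation}

A step of degree $1$ takes size $N$ to at most $CN^2$, and removes one unknown of degree $1$. If $d=2$, there are at most $L$ steps in all. Then $N_*\le(CN_0)^{2^L}=2^{O(\tau^{-1}\log(1/\tau))}$, which proves the claim for $d=2$.

Now let $d\ge3$. Every step takes size $N$ to at most $\psi(N):=2^{CN^2}$. Define
\[
G_1(N)=(CN)^{2^N},\qquad G_t(N)=(G_{t-1}\circ\psi)^{(N+1)}(N)\quad\text{for }t\ge2.
\]
We claim that any run of consecutive steps of degree at most $t$ that starts at size $N$ is finite and ends at size at most $G_t(N)$. Such a run creates no unknown of degree $t$, so it contains at most $N$ steps of degree $t$. This proves the claim for $t=1$. For $t\ge2$, these steps separate at most $N+1$ runs of degree at most $t-1$, and the claim follows by induction.

The whole process has at most $L$ steps of degree $d-1$, and none of higher degree. By the same reasoning, it stops, and
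\begin{equation}\label{eq:size}
N_*\le(G_{d-2}\circ\psi)^{(L+1)}(N_0).
\end{equation}

Call a function \emph{$t$-bounded} if it is at most $A_t^{(c)}$ for a constant $c$ that depends only on $d$. This property is preserved under composition. The functions $\psi$ and $G_1$ are $2$-bounded, as are linear functions with constant coefficients. They are therefore $t$-bounded for all $t\ge2$. If $G_{t-1}$ is $t$-bounded, then $N\le A_t^{(N)}(1)$ gives
\[
G_t(N)\le A_t^{(c(N+1))}(N)\le A_{t+1}\big(c(N+1)+N\big),
\]
so $G_t$ is $(t+1)$-bounded. By induction, $G_{d-2}\circ\psi$ is $(d-1)$-bounded.

Finally, $N_0\le2^{O(L)}\le A_{d-1}^{(O(L))}(1)$, and the right-hand side of \eqref{eq:final} is a $2$-bounded function of $N_*$. With \eqref{eq:size}, this gives $\norm q_2\le A_{d-1}^{(O(L))}(1)=A_d(O(L))$.
\end{proof}

\subsection{The Required Precision and Sample Complexity}\label{app:cons}

\begin{restated}{thm:main}
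For fixed $d\ge3$ and small $\eps$, $\Prec_d(\eps)=A_d(\Theta(\log(1/\eps)))$. Moreover, $2^{\Omega(\eps^{-1/3})}\le\Prec_2(\eps)\le2^{2^{O(\eps^{-1}\log(1/\eps))}}$.
\end{restated}

\begin{proof}
Let $k=\lfloor(\log(1/\eps)-d-12)/3\rfloor$. The pair from Theorem~\ref{thm:lower} has distance at least $2\eps$, so $\Prec_d(\eps)\ge2^b\ge2^{A_d(k)}$. Since $A_2(k)=2^k$, this gives both lower bounds.

For the upper bounds, let $K$ be the norm bound of Theorem~\ref{thm:hinge} with $\tau=\eps/2$. By \eqref{eq:chow}, $\Delta_d(f,g)\le\eps/K$ implies $\dist(f,g)\le\eps$. Thus $\Prec_d(\eps)\le K/\eps$, and the factor $1/\eps$ is absorbed by the constants.
\end{proof}

\begin{restated}{thm:rfa}
Degree-$d$ PTFs can be learned in the $d$-RFA model from $O(n^{2d}\Prec_d(\eps)^2)$ examples. For $d,k,n$ as in Theorem~\ref{thm:lower} and $\eps<2^{-3k-d-12}$, every learner needs at least $2^{n/(4d)-1}$ examples.
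\end{restated}

\begin{proof}
Let $\delta=1/(2\Prec_d(\eps))$, and let $J\le(n+1)^d$ be the number of Chow parameters. Estimate each of them by an average over $\lceil12J/\delta^2\rceil$ examples. The expected squared Euclidean error is at most $\delta^2/12$. By Markov's inequality, the error is at most $\delta/2$ with probability at least $2/3$. Output a degree-$d$ PTF whose Chow parameters are nearest to the estimate. On that event its parameters are within $\delta$ of the target's, so its error is at most $\eps$.

For the lower bound, take $f$ and $g$ from Theorem~\ref{thm:lower}. For $|I|\le d$, the total variation distance between one observation under $f$ and one under $g$ is
\[
\tfrac12\E\Big|\sum_{S\subseteq I}\big(\widehat f(S)-\widehat g(S)\big)x_S\Big|
\le\tfrac12\Delta_d(f,g)\le2^{-b-1}.
\]
By coupling the examples one at a time, the two transcripts of an adaptive learner with $m$ examples are within total variation distance $m2^{-b-1}$. No hypothesis is within $\eps$ of both $f$ and $g$. A successful learner therefore needs $m2^{-b-1}\ge1/3$, which gives $m\ge2^{b-1}=2^{n/(4d)-1}$.
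\end{proof}

\end{document}
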